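# A short proof of the central limit theorem for non-linear functionals of kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berzin, León and Ortega proved a central limit theorem for the integral of a non-linear function $G$ of the standardized error in kernel estimation of the $m$-th derivative of a density. We give an elementary, self-contained proof. It passes from a Poisson sample to a fixed sample using only that one extra observation changes the statistic by $O(n^{-1/2})$. The density is positive and of class $C^{m+2}$ on its support $[0,1]$, the kernel is even, compactly supported and of class $C^m$, and the local Lipschitz constant of $G$ grows at most exponentially. The window $h$ is optimal or sub-optimal, with $nh\to\infty$. These hypotheses are weaker than the original ones. For non-negative kernels and $nh^2\to\infty$, the limit theorem for the modified Kullback deviation follows.

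KEY WORDS: Non-linear functionals, kernel density estimation, central limit theorem, Poissonization, Kullback deviation.

## 1 Introduction

The global error of a kernel density estimator is usually measured by integrating a function of its pointwise error. Bickel & Rosenblatt [4] proved asymptotic normality for the square, and Csörgő & Horváth [5] for $|x|^p$. Berzin, León & Ortega [2, Theorem 3] treated a general function $G$, all derivatives of the density, and both optimal and sub-optimal windows. Their theorem is the subject of this note.

Two methods are in use for such results. The first, followed in [2, 4, 5], is strong approximation. In [2] the Komlós–Major–Tusnády theorem replaces the empirical process by a Brownian bridge. A stable limit theorem for functionals of the bridge, proved in the separate paper [3], is then adapted to the problem.

The second method is Poissonization, developed for $L^p$ norms by Horváth [8], Beirlant & Mason [1] and Giné, Mason & Zaitsev [6]; see [12] for a recent application. With a Poisson number of observations the integral is a sum of 1-dependent variables, and the difficulty is to return to a fixed sample. The lemma of [1] does this by Fourier inversion, and needs part of the Poisson count to be independent of the statistic. So one removes a set from the domain of integration, and restores it later with a variance inequality. The means in the two models are compared separately, through Berry–Esseen type bounds, under the condition $nh^2\to\infty$. Zaitsev [16] gives a detailed account. The papers [6, 16] concern the $L^1$ norm but allow an arbitrary density, which we do not.

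We take from those papers the Poisson sample and the 1-dependent decomposition, and we replace the whole return step. The statistic is locally Lipschitz in (sample size)$/\sqrt n$. It is therefore enough to condition on the Poisson count lying within $\varepsilon\sqrt n$ of $n$. This event has positive limiting probability, so ordinary weak convergence suffices. The centering then follows from uniform integrability. The proof needs no strong approximation, Fourier inversion in the sample size, removal of sets, or rate of normal approximation.

The principle that regularity in the conditioning variable turns a joint limit into a conditional limit is old. See Steck [14] and Sweeting [15] for equicontinuity, and Nerman [11] and Janson [9] for monotonicity. Lemma 1 below is an elementary instance of it. The effect of adding one point is also used by Kesten & Lee [10] and Penrose & Yukich [13]. Their argument requires these increments to have converging means and vanishing correlations, while here an upper bound is enough. Our contribution is the observation that this bound, which is immediate for kernel estimators, reduces the theorem of [2] to Lyapunov's theorem. We do not treat the results of [2] on crossings.

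## 2 Description of the Results

Let $X,X_1,X_2,\dots$ be independent, with distribution function $F$ and density $s$. Fix an integer $m\ge0$. For a kernel $\varphi$ and a window $h=h(n)$, put $J=[h,1-h]$ and

$$\hat s_n^{(m)}(u)=\frac1{nh^{m+1}}\sum_{i=1}^n\varphi^{(m)}\Big(\frac{u-X_i}{h}\Big),\qquad \sigma_{n,m}^2(u)=\operatorname{Var}\hat s_n^{(m)}(u).$$

1.- Under the hypotheses of section 3, we prove in section 5 that

$$I_n^{(m)}=\frac1{\sqrt h}\int_J\Big\{G\Big(\frac{\hat s_n^{(m)}(u)-s^{(m)}(u)}{\sigma_{n,m}(u)}\Big)-\mathbb E\,G\Big(\frac{\hat s_n^{(m)}(u)-s^{(m)}(u)}{\sigma_{n,m}(u)}\Big)\Big\}\,du$$

is asymptotically normal. A single formula gives the four limit variances of [2, Theorem 3].

2.- In section 6 we take $m=0$ and assume also that $\varphi\ge0$ and $nh^2\to\infty$. We deduce the asymptotic normality of the modified Kullback deviation. This is [2, Theorem 4], where $nh^{2+a}\to\infty$ is assumed for some $a>0$.

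## 3 Hypotheses and notation

**(H1)** $\varphi\in C^m(\mathbb R)$ is even, vanishes outside $[-1,1]$ and has integral 1. We write $K_2=\int v^2\varphi(v)\,dv$.

**(H2)** $s$ vanishes outside $[0,1]$. On $[0,1]$ it is positive and of class $C^{m+2}$.

**(H3)** For some $r\ge0$ and all $x,y$, $\ |G(x)-G(y)|\le \mathrm{Const}\,e^{r(|x|+|y|)}|x-y|$.

**(H4)** $h\to0$, $nh\to\infty$ and $\sqrt n\,h^{m+5/2}\to C_m\in[0,\infty)$. The window is *optimal* if $C_m>0$ and *sub-optimal* if $C_m=0$.

Throughout, $n$ is large; in particular $nh\ge1$ and $h\le1/6$. The symbol Const denotes a constant that does not depend on $n$, on the point $u$, or on the indices $i,j$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable or of a function on $\mathbb R$, and $N$ for a standard Gaussian variable, with density $\phi$.

The Hermite polynomials are given by $e^{tx-t^2/2}=\sum_l H_l(x)t^l/l!$. Let $g=\sum_l c_lH_l\in L^2(\phi(x)dx)$, and let $N,N'$ be jointly Gaussian standard variables with correlation $\rho$. Mehler's formula states that

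$$\operatorname{Cov}(g(N),g(N'))=\sum_{l\ge1}l!\,c_l^2\rho^l. \tag{1}$$

We use it only to write the variance in the form of [2].

### 3.1 Poisson samples

Let $\nu$ be a Poisson variable with mean $n$, independent of the $X_i$. Put

$$V_n=\frac{\nu-n}{\sqrt n},\qquad \delta_j=\frac{|j-n|}{\sqrt n}\quad(j\ge0),$$

so that $\delta_\nu=|V_n|$. For real $\lambda$ we have $\mathbb Ee^{\lambda V_n}=\exp\{n(e^{\lambda/\sqrt n}-1-\lambda/\sqrt n)\}\to e^{\lambda^2/2}$. Hence

$$\sup_n\mathbb Ee^{\lambda\delta_\nu}<\infty\qquad\text{for every }\lambda>0. \tag{2}$$

The points $X_1,\dots,X_\nu$ form a Poisson process $\Pi$ with intensity $ns(x)\,dx$. Its restrictions to disjoint sets are independent. With $\widetilde\Pi(dx)=\Pi(dx)-ns(x)\,dx$, every bounded Borel function $g$ satisfies

$$\mathbb E\exp\Big(i\int g\,d\widetilde\Pi\Big)=\exp\Big(n\int(e^{ig}-1-ig)\,s\,dx\Big). \tag{3}$$

## 4 Preliminary Results

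The first lemma is the return to a fixed sample.

**Lemma 1** *For each $n$, let $(T_j)_{j\ge0}=(T_{n,j})_{j\ge0}$ be a family of square integrable variables, independent of $\nu$. Put $U_n=T_\nu-\mathbb ET_\nu$. Suppose that*

*i) $\|T_{j+1}-T_j\|_2\le b\,n^{-1/2}e^{b\delta_j}$ for all $j$, with a constant $b$ independent of $n$;*

*ii) $U_n$ is bounded in $L^2$, and $(U_n,V_n)$ converges in law to a centered Gaussian vector $(U,V)$ with $\operatorname{Var}U=\tau^2$ and $\operatorname{Cov}(U,V)=\gamma$.*

*Then $T_n-\mathbb ET_n\xrightarrow{\mathcal D}N(0,\tau^2-\gamma^2)$.*

**Proof.** Summing i) between $n$ and $j$ gives

$$\|T_j-T_n\|_2\le b\,\delta_je^{b\delta_j}. \tag{4}$$

Put $D_n=T_n-\mathbb ET_\nu$. Fix $t\in\mathbb R$ and $0<\varepsilon\le1$. Since the $T_j$ are independent of $\nu$, conditioning on $\{|V_n|\le\varepsilon\}$ does not change the law of $D_n$, and

$$\Big|\mathbb Ee^{itD_n}-\mathbb E\big[e^{itU_n}\,\big|\,|V_n|\le\varepsilon\big]\Big|\le|t|\max_{j:\,\delta_j\le\varepsilon}\mathbb E|T_j-T_n|\le|t|\,be^b\varepsilon .$$

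The variable $V$ is standard Gaussian, so $U-\gamma V$ is independent of $V$ and has variance $\sigma^2=\tau^2-\gamma^2$. By ii),

$$\mathbb E\big[e^{itU_n}\,\big|\,|V_n|\le\varepsilon\big]\longrightarrow e^{-\sigma^2t^2/2}\,\mathbb E\big[e^{it\gamma V}\,\big|\,|V|\le\varepsilon\big].$$

This limit is within $|t\gamma|\varepsilon$ of $e^{-\sigma^2t^2/2}$. Letting $\varepsilon\to0$, we obtain $D_n\xrightarrow{\mathcal D}N(0,\sigma^2)$.

Finally, $\|D_n\|_2\le\|U_n\|_2+\|T_\nu-T_n\|_2$ is bounded, by ii), (4) and (2). So $D_n$ is uniformly integrable and $\mathbb ED_n\to0$. As $T_n-\mathbb ET_n=D_n-\mathbb ED_n$, the lemma follows. ■

The second lemma is a classical central limit theorem (cf. [7]). We include its proof by Bernstein's blocks.

**Lemma 2** *For each $n$, let $\xi_1,\dots,\xi_M$ be centered and 1-dependent, with $M=M_n\to\infty$ and $\|\xi_i\|_4\le\mathrm{Const}\,M^{-1/2}$. If $\operatorname{Var}\sum_i\xi_i\to v$, then $\sum_i\xi_i\xrightarrow{\mathcal D}N(0,v)$.*

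**Proof.** The case $v=0$ is trivial, so let $v>0$. Put $p=\lceil M^{1/4}\rceil$. The terms whose index is a multiple of $p$ are independent. Their sum has variance at most $\mathrm{Const}/p\to0$, so we may delete them. The other terms form at most $2M/p$ independent blocks, each with fewer than $p$ terms. By Minkowski's inequality, the fourth moments of the block sums add up to at most $\mathrm{Const}\,(M/p)\,p^4/M^2\to0$. Lyapunov's theorem applies. ■

## 5 Estimation of the Derivatives of a Density

Write $k=\varphi^{(m)}$ and $\kappa=\int k$. Then $\|k\|_2>0$, and $\kappa$ equals 1 if $m=0$ and 0 otherwise. Define, on $[0,1]$,

$$\eta(u)=\|k\|_2\sqrt{s(u)},\qquad f(u)=\frac{C_mK_2\,s^{(m+2)}(u)}{2\eta(u)}.$$

We first recall the variance and the bias. Uniformly for $u\in J$,

$$\eta_n^2(u):=nh^{2m+1}\sigma_{n,m}^2(u)=\int k^2(v)s(u-hv)\,dv-h\Big(\int k(v)s(u-hv)\,dv\Big)^2=\eta^2(u)+O(h). \tag{5}$$

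Integration by parts gives $\mathbb E\hat s_n^{(m)}(u)=\int\varphi(v)s^{(m)}(u-hv)\,dv$ on $J$. Since $\varphi$ is even, Taylor's formula shows that the bias is $h^2(K_2s^{(m+2)}(u)/2+o(1))$. Hence, again uniformly on $J$,

$$f_n(u):=\frac{\mathbb E\hat s_n^{(m)}(u)-s^{(m)}(u)}{\sigma_{n,m}(u)}=f(u)+o(1). \tag{6}$$

To state the theorem, set

$$\theta(w)=\frac1{\|k\|_2^{2}}\int k(v)k(v+w)\,dv,\qquad c_l(u)=\frac1{l!}\mathbb E\big[H_l(N)\,G(N+f(u))\big],\qquad a(u)=\frac{c_1(u)}{\eta(u)}.$$

**Theorem 1** *Under H1–H4, $I_n^{(m)}\xrightarrow{\mathcal D}N(0,\sigma_{G,m}^2)$, where*

$$\sigma_{G,m}^2=\int_0^1\sum_{l\ge2}l!\,c_l^2(u)\Big[\int_{-2}^2\theta^l(w)\,dw\Big]du+\kappa^2\operatorname{Var}a(X). \tag{7}$$

**Remark 1:** The hypotheses of [2, Theorem 3] imply H1–H4. That theorem takes $s\in C^{m+3}[0,1]$, a non-negative $\varphi\in C^{m+1}$, a polynomial in place of the exponential in H3, and a window condition stronger than $nh\to\infty$. The cases with $s\in C^{m+2}[0,1]$ mentioned in the remark after it are also covered.

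**Remark 2:** Formula (7) is the variance found in [2]. Its first term is denoted there by $\sigma_{o,m}^2$ for optimal windows, and by $\sigma^2_{so,m}$ for sub-optimal ones, where $f=0$. Its second term vanishes for $m\ge1$.

Let $m=0$, and suppose that $s\in C^3[0,1]$ or $C_0=0$. Differentiating $c_1=\int G(y)(y-f)\phi(y-f)\,dy$ gives

$$a'=\frac1{\eta^{2}}\int G(y)\,\phi(y-f)\big[(y-f)^2f'\eta-f'\eta-(y-f)\eta'\big]\,dy.$$

This is the function $\zeta_o$ of [2], and it reduces to $\zeta_{so}$ when $f=0$. Since $a(X)=a(1)-\int_0^1a'(u)\mathbf 1_{\{X\le u\}}du$, we have

$$\operatorname{Var}a(X)=\int_0^1\!\!\int_0^1F(u\wedge v)\big(1-F(u\vee v)\big)a'(u)a'(v)\,du\,dv.$$

This is the term $\langle K\zeta_o,\zeta_o\rangle$, respectively $\langle K\zeta_{so},\zeta_{so}\rangle$, of [2].

**Proof of Theorem 1.** We let the number $j$ of observations vary, keeping the window, centering and scale that belong to $n$. For $u\in J$ put

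$$k_u(x)=\frac{k((u-x)/h)}{\sqrt{nh}\;\eta_n(u)},\qquad Z_j(u)=\sum_{i=1}^jk_u(X_i)-n\,\mathbb Ek_u(X)+f_n(u),$$

and let

$$T_j=\frac1{\sqrt h}\int_JG(Z_j(u))\,du.$$

Then $Z_n=(\hat s_n^{(m)}-s^{(m)})/\sigma_{n,m}$ and $I_n^{(m)}=T_n-\mathbb ET_n$. We check the two conditions of Lemma 1.

*Step 1: one more observation.* By (5), $\eta_n$ is bounded away from zero on $J$. Therefore

$$|k_u(x)|\le\frac{\mathrm{Const}}{\sqrt{nh}}\mathbf 1_{\{|x-u|\le h\}},\qquad \big(\mathbb Ek_u(X)\big)^2\le\mathbb Ek_u^2(X)\le\frac{\mathrm{Const}}n. \tag{8}$$

Fix $\lambda>0$. The functions $k_u$ are uniformly bounded, and $e^y\le1+y+\mathrm{Const}\,y^2$ on bounded sets. So $\mathbb Ee^{\pm\lambda k_u(X)}\le\exp(\pm\lambda\mathbb Ek_u(X)+\mathrm{Const}/n)$, and by independence

$$\mathbb Ee^{\pm\lambda Z_j(u)}\le\exp\Big(\lambda|j-n|\,|\mathbb Ek_u(X)|+\mathrm{Const}\,\frac jn+\lambda|f_n(u)|\Big).$$

Using (6), (8) and $j/n\le1+\delta_j$, we get, with a constant depending on $\lambda$,

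$$\mathbb Ee^{\lambda|Z_j(u)|}\le e^{\mathrm{Const}\,(1+\delta_j)}. \tag{9}$$

H3 implies $|G(x)|\le\mathrm{Const}\,e^{(r+1)|x|}$, so each $T_j$ is square integrable. Since $Z_{j+1}(u)-Z_j(u)=k_u(X_{j+1})$, H3 and (8) give

$$|T_{j+1}-T_j|\le\frac{\mathrm{Const}}{h\sqrt n}\int_{J\cap[X_{j+1}-h,\,X_{j+1}+h]}e^{2r|Z_j(u)|}\,du.$$

The interval has length at most $2h$, and $X_{j+1}$ is independent of $Z_j$. Conditioning on $X_{j+1}$ and applying Minkowski's inequality and (9), we obtain

$$\|T_{j+1}-T_j\|_2\le\mathrm{Const}\;n^{-1/2}e^{\mathrm{Const}\,\delta_j}.$$

This is condition i).

*Step 2: covariances for the Poisson sample.* Put $Y(u)=G(Z_\nu(u))-\mathbb EG(Z_\nu(u))$ for $u\in J$, and $Y(u)=0$ otherwise. Then $U_n=h^{-1/2}\int_0^1Y(u)\,du$, and $Y(u)$ depends only on the restriction of $\Pi$ to $[u-h,u+h]$. Put also $B(u)=(nh)^{-1/2}\,\widetilde\Pi([u-h,u+h])$.

For every $u$, and every interval $A$ of length at most $6h$,

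$$\|Y(u)\|_4\le\mathrm{Const},\qquad\|\widetilde\Pi(A)\|_4\le\mathrm{Const}\,\sqrt{nh}. \tag{10}$$

The first bound follows from (9) and (2), by conditioning on $\nu$. The second holds because a Poisson variable with mean $\mu$ has fourth central moment $\mu+3\mu^2$.

The variable $Y(u)$ is independent of $Y(u')$ when $|u-u'|>2h$. It is also independent of $V_n-\sqrt h\,B(u)$. Hence

$$\operatorname{Var}U_n=\int_0^1\!\!\int_{-2}^2\mathbb E[Y(u)Y(u+hw)]\,dw\,du,\qquad\operatorname{Cov}(U_n,V_n)=\int_0^1\mathbb E[Y(u)B(u)]\,du. \tag{11}$$

The integrands are bounded, by (10), so we only need their pointwise limits.

Fix $u\in(0,1)$ and $w\in[-2,2]$. For a bounded Borel function $g$ with compact support, let $W_n(g)=(nh)^{-1/2}\int g((u-x)/h)\,\widetilde\Pi(dx)$. By (3), and because $nh\to\infty$,

$$\mathbb Ee^{iW_n(g)}=\exp\Big\{nh\int\Big(e^{ig(v)/\sqrt{nh}}-1-\frac{ig(v)}{\sqrt{nh}}\Big)s(u-hv)\,dv\Big\}\longrightarrow e^{-s(u)\|g\|_2^2/2}.$$

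As $W_n$ is linear, any finite family of the $W_n(g)$ converges in law to a centered Gaussian vector with covariances $s(u)\int g_1g_2$. For large $n$, both $u$ and $u+hw$ lie in $J$, and

$$Z_\nu(u+hw)=\frac{W_n(k(\cdot+w))}{\eta_n(u+hw)}+f_n(u+hw),\qquad B(u)=W_n(\mathbf 1_{[-1,1]}).$$

By (5) and (6), therefore,

$$\big(Z_\nu(u),\,Z_\nu(u+hw),\,B(u)\big)\xrightarrow{\mathcal D}\big(N+f(u),\,N'+f(u),\,B\big).$$

Here $(N,N',B)$ is a centered Gaussian vector, $N$ and $N'$ are standard with correlation $\theta(w)$, and $\mathbb E[NB]=\kappa s(u)/\eta(u)$.

The function $G$ is continuous. The variables $G(Z_\nu(\cdot))$ and $B(u)$ are bounded in $L^4$, as in (10), so means and covariances converge. Using (1) and $\mathbb E[B\mid N]=N\,\mathbb E[NB]$, we find

$$\mathbb E[Y(u)Y(u+hw)]\to\sum_{l\ge1}l!\,c_l^2(u)\,\theta^l(w),\qquad\mathbb E[Y(u)B(u)]\to\kappa\,s(u)\,a(u).$$

Dominated convergence in (11) now gives

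$$\operatorname{Var}U_n\to\tau^2:=\int_0^1\!\!\int_{-2}^2\sum_{l\ge1}l!\,c_l^2(u)\,\theta^l(w)\,dw\,du,\qquad\operatorname{Cov}(U_n,V_n)\to\gamma:=\kappa\,\mathbb Ea(X). \tag{12}$$

*Step 3: conclusion.* Divide $[0,1]$ into $M=\lfloor1/(3h)\rfloor$ consecutive intervals $A_i$ of equal length. This length lies between $3h$ and $6h$. For fixed real $\alpha,\beta$ we have

$$\alpha U_n+\beta V_n=\sum_{i=1}^M\xi_i,\qquad\xi_i=\frac\alpha{\sqrt h}\int_{A_i}Y(u)\,du+\frac\beta{\sqrt n}\,\widetilde\Pi(A_i).$$

Each $\xi_i$ is centered and depends only on the points of $\Pi$ within distance $h$ of $A_i$. So the $\xi_i$ are 1-dependent. By (10), $\|\xi_i\|_4\le\mathrm{Const}\sqrt h$. By (12), the variance of the sum tends to $\alpha^2\tau^2+2\alpha\beta\gamma+\beta^2$. Lemma 2 and the Cramér–Wold device give condition ii).

Lemma 1 now shows that $I_n^{(m)}\xrightarrow{\mathcal D}N(0,\tau^2-\gamma^2)$. The series in (12) can be integrated term by term, because $|\theta|\le1$ and $\sum_ll!\,c_l^2(u)=\mathbb EG^2(N+f(u))$ is bounded. Since $\int\theta=\kappa^2/\|k\|_2^2$, the term $l=1$ equals

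$$\frac{\kappa^2}{\|k\|_2^2}\int_0^1c_1^2(u)\,du=\kappa^2\,\mathbb Ea^2(X).$$

Subtracting $\gamma^2=\kappa^2(\mathbb Ea(X))^2$ yields (7). ■

## 6 Kullback Deviation

Let $m=0$ and $\varphi\ge0$, so that $\hat s_n=\hat s_n^{(0)}\ge0$. With $0\ln0=0$, the modified Kullback deviation of [2] is

$$\mathcal K(\hat s_n,s)=\int_J\hat s_n(u)\ln\frac{\hat s_n(u)}{s(u)}\,du.$$

**Corollary 1** *Assume H1, H2 and H4 with $m=0$. If $\varphi\ge0$ and $nh^2\to\infty$, then*

$$n\sqrt h\Big[\mathcal K(\hat s_n,s)-\frac12\int_J\frac{\mathbb E(\hat s_n-s)^2}{s}\,du-\int_J(\hat s_n-s)\,du\Big] \tag{13}$$

*converges in law to a centered Gaussian variable with variance*

$$\frac{\|\varphi\|_2^4}2\int_{-2}^2\theta^2(w)\,dw+\frac{C_0^2K_2^2}4\operatorname{Var}\frac{s''(X)}{s(X)}.$$

**Proof.** For $y\ge-1$ we have $|(1+y)\ln(1+y)-y-y^2/2|\le\mathrm{Const}\,|y|^3$. Apply this to $y=(\hat s_n-s)/s=\eta_nZ_n/(s\sqrt{nh})$. Then (13) equals

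$$\frac1{2\sqrt h}\int_J\frac{\eta_n^2}{s}\,\big(Z_n^2-\mathbb EZ_n^2\big)\,du+R_n,$$

and (9) gives $\mathbb E|R_n|\le\mathrm{Const}\;n\sqrt h\,(nh)^{-3/2}=\mathrm{Const}\,(nh^2)^{-1/2}\to0$.

By (5) and (9), replacing $\eta_n^2/s$ by $\|\varphi\|_2^2$ changes the first term by $O(\sqrt h)$ in $L^1$. What remains is $I_n^{(0)}$ for $G(x)=\|\varphi\|_2^2\,x^2/2$. For this function $c_2=\|\varphi\|_2^2/2$, $c_l=0$ for $l\ge3$, and $a=\|\varphi\|_2^2f/\eta=C_0K_2s''/(2s)$. Theorem 1 gives the result. ■
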